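# A Short Proof of the Atom Selection Bound for Greedy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Optimal Atom strategy of Shen, Qian, Zhou and Wang, which fits a rank-one matrix to observed entries by alternating minimization. Their main theorem bounds the fitting error independently of the largest singular value. We give a short, complete proof whose only probabilistic tool is Bernstein's inequality. One quadratic inequality passes from each iterate to the next by Cauchy–Schwarz, so the iteration can be analyzed deterministically and needs no fresh samples. The proof also weakens the sampling condition and removes the incoherence parameter from the approximation factor.

## 1 Introduction

Greedy methods for matrix completion build an estimate from rank-one *atoms*, one at a time. The Optimal Atom (OA) strategy [Shen et al., 2015] chooses each atom by alternating least squares on the observed set $\Omega$. Theorem 1 of that paper states that, for an incoherent rank-one matrix plus a small remainder $N$, the chosen atom has error at most $(1+C\mu)\|\mathcal P_\Omega(N)\|_F$. The printed proof is a triangle inequality applied to their Lemma 1. That lemma carries all the difficulty, and its proof is deferred to a long version. We know of no published proof of it.

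The closest arguments are that of [Jain et al., 2013], its noisy extension [Gunasekar et al., 2013], and the noiseless rank-one exposition in [Jain and Kar, 2017]. They keep the least-squares denominators away from zero by drawing a fresh sample and applying concentration inequalities at every step. OA reuses one sample, so these arguments do not apply to it as written. Other nonconvex algorithms have guarantees without resampling [Sun and Luo, 2016; Hariri, 2026].

Our starting point is an observation of [Gamarnik and Misra, 2016]: for a positive rank-one matrix without noise, alternating minimization averages the ratios between the iterates and the true factors. Such ratios become uncontrolled when there is noise and the factors have tiny entries. We replace them by a quadratic inequality that tolerates both. We also borrow, and prove in the form needed, the power-method view of an update [Jain et al., 2013] and the leave-one-out treatment of singular vectors [Zhong and Boumal, 2018; Abbe et al., 2020].

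The contributions are these:

- We prove the OA bound for the algorithm as written. Probability is used only in Lemma 1, before the iteration starts. No recovery theorem or sparse random matrix theorem is imported.
- The sampling rate needs $\mu^2$ in place of $\mu^4$, and the factor $1+C\mu$ becomes a constant after $O(\log\mu)$ further iterations.

## 2 Preliminaries

Matrices are $m\times n$, with $m\le n$ and $n\ge2$. Each position belongs to $\Omega$ independently with probability $p$, and $\mathcal P_\Omega$ sets the other entries to zero. Put
$$\ell=\frac{\log n}{p},\qquad \Delta(Z)=p^{-1}\mathcal P_\Omega(Z)-Z .$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $Z_j$ for the $j$th column of $Z$, and $\sin(x,u)$ for the sine of the angle between two vectors. The symbols $\lesssim$, $O(\cdot)$ and "small enough" refer to constants that depend only on the constant $c$ of Section 4.

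The letter $i$ always indexes rows and $j$ columns. Column $j$ defines a semidefinite inner product on $\mathbb R^m$:
$$\langle f,f'\rangle_j=\frac1p\sum_{i:(i,j)\in\Omega}f_if'_i,\qquad \|f\|_j^2=\langle f,f\rangle_j .$$
Row $i$ defines $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ on $\mathbb R^n$ in the same way.

**Bernstein's inequality** [Tropp, 2012, Theorem 1.6]. *Let $Z_e$ be independent mean-zero $d_1\times d_2$ matrices with $\|Z_e\|\le\rho$, and let $V=\max\{\|\sum\mathbb E Z_eZ_e^\top\|,\|\sum\mathbb E Z_e^\top Z_e\|\}$. Then for $t\ge0$,*
$$\Pr\Big(\Big\|\sum Z_e\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{V+\rho t/3}\Big).$$

Thus, for $d_1,d_2\le n$, with probability at least $1-n^{-10}$,
$$\Big\|\sum Z_e\Big\|\lesssim\sqrt{V\log n}+\rho\log n. \tag{1}$$
For the scalar case, give the positions fixed weights $a_e\in[0,a]$, and let $E=\sum_e a_e$ and $S=p^{-1}\sum_{e\in\Omega}a_e$. Then (1) gives $|S-E|\lesssim\sqrt{E\ell a}+\ell a$. Treating $E\ge\ell a$ and $E<\ell a$ separately, we obtain
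$$|\sqrt S-\sqrt E|\lesssim\sqrt{\ell a}. \tag{2}$$

## 3 Methodology

### 3.1 Atom Selection

OA receives $\mathcal P_\Omega(L)$. It is initialized as in [Gunasekar et al., 2013], which follows [Jain et al., 2013]. Take a top unit left singular vector of
$$A=p^{-1}\mathcal P_\Omega(L),$$
set its entries of magnitude above $2\mu/\sqrt m$ to zero, and call the result $x^{(0)}$. Here $\mu$ is the incoherence parameter of Definition 1. For $t=1,2,\dots$, compute
$$y^{(t)}\in\arg\min_y\|\mathcal P_\Omega(L-x^{(t-1)}y^\top)\|_F,\qquad x^{(t)}\in\arg\min_x\|\mathcal P_\Omega(L-x\,y^{(t)\top})\|_F .$$
The atom $(\bar u,\bar v)$ is the last pair, normalized. The loss never increases. Rescaling $x^{(0)}$ by a nonzero number does not affect the products $x^{(t)}y^{(t)\top}$, so we need not normalize it and may choose its sign.

When the denominators are nonzero, the half-step from $x$ to $y$ is
$$y_j=\langle L_j,x\rangle_j\big/\|x\|_j^2. \tag{3}$$

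### 3.2 An Invariant

Suppose for a moment that $L=uv^\top$. Then (3) reads $y_j=b_jv_j$, with $b_j=\langle x,u\rangle_j/\|x\|_j^2$. Assume that for some $\kappa>0$,
$$0<\|x\|_j^2+\|u\|_j^2\le\kappa\langle x,u\rangle_j\quad\text{for all }j. \tag{4}$$
Cauchy–Schwarz gives $0<b_j\le\|u\|_j^2/\langle x,u\rangle_j$, and therefore
$$b_j+1/b_j\le\kappa. \tag{5}$$
Multiplying by $b_jv_j^2$ yields $y_j^2+v_j^2\le\kappa y_jv_j$. Summing over the observed entries of a row shows that $(y,v)$ satisfies the upper bound in (4), with the same $\kappa$. We will show that noise increases $\kappa$ only slightly.

## 4 Analysis

**Definition 1.** Unit vectors $u\in\mathbb R^m$ and $v\in\mathbb R^n$ are *$\mu$-incoherent* if $\|u\|_\infty\le\mu/\sqrt m$ and $\|v\|_\infty\le\mu/\sqrt n$. This forces $\mu\ge1$.

Fix, independently of $\Omega$, a matrix
$$L=\sigma uv^\top+N,\qquad \sigma>0,\quad (u,v)\ \mu\text{-incoherent},\quad |N_{ij}|\le c\sigma/\sqrt{mn}. \tag{6}$$
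Put
$$G=\frac{\|\mathcal P_\Omega(N)\|_F}{\sigma\sqrt p},\qquad \varepsilon^2=\frac{\mu^2\ell}{m},\qquad \eta=G+\varepsilon^2 .$$
In the lemmas we scale so that $\sigma=1$. The vectors $h_i=|u_i|+m^{-1/2}$ and $k_j=|v_j|+n^{-1/2}$ satisfy
$$\|h\|,\|k\|\le2,\qquad \ell h_i^2,\ \ell k_j^2\le4\varepsilon^2,\qquad |N_{ij}|\le c\,h_ik_j,\qquad |L_{ij}|\le(1+c)h_ik_j. \tag{7}$$
These bounds are symmetric in rows and columns, so each statement below has a transposed version with the same proof.

**Definition 2.** A vector $x\in\mathbb R^m$ is *$\kappa$-aligned* if it satisfies (4) and $|x_i|\le24(1+c)h_i$ for all $i$. For $y\in\mathbb R^n$, use $v$, $k$ and the row inner products.

Let $g_j=\langle h,|N_j|\rangle_j$, with absolute values taken entrywise. Let $\tilde x^j$ be a top unit left singular vector of $A$ with column $j$ set to zero, chosen as a function of that matrix.

**Lemma 1.** *If $\varepsilon$ is small enough, then with probability at least $1-n^{-3}$ the following bounds and their transposes hold for all $i,j$:*

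- (a) $\frac12\le\|u\|_j\le\|h\|_j\le3$;
- (b) $\|\Delta(L)\|\lesssim\varepsilon$ and $\|\Delta(hk^\top)\|\lesssim\varepsilon$;
- (c) $\|N\|_F\lesssim\eta$ and $\langle k,g\rangle_i\lesssim\eta$;
- (d) $\|f\|_j\lesssim\|f\|+\sqrt\ell\,\|f\|_\infty$ for $f=\pm\tilde x^j-u$.

*Proof.* For (a), apply (2) in column $j$ with weights $u_i^2$ and $h_i^2$. For (d), use the weights $f_i^2$, which are independent of the sampling in that column.

For (b), apply (1) with one summand per position. The two variance matrices are diagonal, and (7) gives $V\log n\lesssim\varepsilon^2$ and $\rho\log n\lesssim\varepsilon^2$.

For (c), put $\nu_j=\|N_j\|\le2ck_j$. Apply (2) with weights $N_{ij}^2$ on all positions, $h_i|N_{ij}|$ in column $j$, and $k_j\nu_j$ in row $i$. Since $\sqrt{\ell/(mn)}\lesssim\ell/m\le\varepsilon^2$, these give, respectively,
$$\|\nu\|=\|N\|_F\lesssim\eta,\qquad g_j\lesssim\nu_j+\varepsilon^2k_j,\qquad \langle k,\nu\rangle_i\lesssim\|\nu\|+\varepsilon^2 .$$
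Together with $\|k\|_i\le3$, they imply (c).

We used at most $6(m+n)+3\le14n$ events, each failing with probability at most $n^{-10}$. ∎

From now on we assume (a)–(d), and the argument is deterministic. Note that (a) and (7) give $\|L_j\|_j\le3(1+c)k_j$.

**Lemma 2.** *If $\delta=G+\varepsilon$ is small enough, then $x^{(0)}$, with a suitable sign, is $3$-aligned.*

*Proof.* Let $(s,x,y)$ be the top singular triple of $A$. By (b) and (c), $\|A-uv^\top\|\lesssim\delta$. Weyl's inequality gives $|s-1|\lesssim\delta$ and $\sigma_2(A)\lesssim\delta$. Hence $\|xy^\top-uv^\top\|\lesssim\delta$, and after a common change of sign, $\|x-u\|,\|y-v\|\lesssim\delta$. Put
$$H=\max\{\|x\|_\infty,\|y\|_\infty\},\qquad D=\max_{i,j}\{\|x-u\|_j,\ \|y-v\|_i\}.$$
We bound each of these in terms of the other.

The matrix $Q=AA^\top-A_jA_j^\top$ has top eigenvector $\tilde x^j$, and its other eigenvalues are at most $\sigma_2(A)^2\le s^2/2$. The vector $(s^2I-Q)x=sy_jA_j$ has norm at most $s^2H$. Thus $\sin(x,\tilde x^j)\le2H$, and $\|x-x'\|\le3H$ for one of $x'=\pm\tilde x^j$. By (d),
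$$\|x-u\|_j\le p^{-1/2}\|x-x'\|+\|x'-u\|_j\lesssim\delta+\sqrt\ell\,H. \tag{8}$$
With its transpose, this gives $D\lesssim\delta+\sqrt\ell H$.

Conversely, $sy_j=\langle L_j,x\rangle_j$ and $\|x\|_j\le3+D$. Cauchy–Schwarz and the transposed argument give
$$|y_j|\le3(1+c)\frac{3+D}{s}\,k_j,\qquad |x_i|\le3(1+c)\frac{3+D}{s}\,h_i. \tag{9}$$
By (7), $\sqrt\ell H\lesssim\varepsilon(1+D)$. Hence $D\lesssim\delta+\varepsilon D$, so $D\le\frac14$ for small $\delta$. Now (9) gives $|x_i|\le24(1+c)h_i$.

Clipping increases neither $|x_i|$ nor $|x_i-u_i|$, because a clipped entry has $|x_i|>2|u_i|$. So $\|x^{(0)}-u\|_j\le\frac14$, and
$$\langle x^{(0)},u\rangle_j\ge\|u\|_j\big(\|u\|_j-\tfrac14\big)\ge\tfrac18\ge\|x^{(0)}-u\|_j^2 .$$
Expanding the square gives (4) with $\kappa=3$. ∎

**Lemma 3.** *Let $\eta$ be small enough, let $x$ be $\kappa$-aligned with $\kappa\le4$, and let $y$ be its update (3). Then $y$ is $(\kappa+O(\eta))$-aligned, and*
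$$\sin(y,v)\le\tfrac12\sin(x,u)+O(G).$$

*Proof.* By (4), $\|x\|_j\ge\|u\|_j/4\ge\frac18$. Hence $|y_j|\le\|L_j\|_j/\|x\|_j\le24(1+c)k_j$. With $b_j$ as in Section 3.2, write
$$y_j=b_jv_j+e_j,\qquad e_j=\langle N_j,x\rangle_j/\|x\|_j^2 .$$
By (5), $b_j\in[\frac14,4]$. Also $|e_j|\lesssim g_j\le3\|N_j\|_j\lesssim k_j$. Since $\sum_j\|N_j\|_j^2=G^2$, we have $\|e\|\lesssim G$.

*Alignment.* By (5) again,
$$y_j^2+v_j^2-\kappa y_jv_j=(b_j^2+1-\kappa b_j)v_j^2+(2b_j-\kappa)v_je_j+e_j^2\le O(k_jg_j).$$
Sum over the observed entries of row $i$ and use (c):
$$\|y\|_i^2+\|v\|_i^2\le\kappa\langle y,v\rangle_i+O(\eta).$$
The left side is at least $\frac14$, so $\langle y,v\rangle_i\ge\frac1{32}$ for small $\eta$. The error term can therefore be absorbed by increasing $\kappa$ by $O(\eta)$.

*Contraction.* Write $u=\beta x+w$ with $w\perp x$, so that $\|w\|=\sin(x,u)$. Then
$$(b_j-\beta)v_j=\frac{v_j\langle w,x\rangle_j}{\|x\|_j^2}=\frac{\big(\Delta(xv^\top)^\top w\big)_j}{\|x\|_j^2}.$$
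Moreover, $\Delta(xv^\top)=\operatorname{diag}(x_i/h_i)\,\Delta(hk^\top)\operatorname{diag}(v_j/k_j)$ has norm $O(\varepsilon)$ by (b). Thus $\|y-\beta v\|\lesssim\varepsilon\|w\|+G$. Finally, $\|y\|\ge\frac14-\|e\|\ge\frac18$ and $\sin(y,v)\le\|y-\beta v\|/\|y\|$. ∎

**Theorem 1.** *Assume (6). There is a constant $C_0$, depending only on $c$, such that the following holds with probability at least $1-n^{-3}$. For all integers $t\ge T\ge1$ with $p\ge C_0\mu^2T\log n/m$,*
$$\|\mathcal P_\Omega(L-x^{(t)}y^{(t)\top})\|_F\le C_0\big(\|\mathcal P_\Omega(N)\|_F+e^{-T}\sigma\sqrt p\big).$$

*Proof.* Take $\sigma=1$. The hypothesis says $T\varepsilon^2\le1/C_0$, so Lemma 1 applies. By (a), every $w\in\mathbb R^n$ satisfies
$$\|\mathcal P_\Omega(N+uw^\top)\|_F\le\sqrt p\,(G+3\|w\|). \tag{10}$$
Let $G_0$ be a small constant. The loss is at most $\|\mathcal P_\Omega(L)\|_F$, so if $G>G_0$, then (10) with $w=v$ proves the claim.

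Suppose $G\le G_0$. We may assume $T\le\lceil\log(1/G)\rceil$, since lowering $T$ to this value adds at most $G$ to $e^{-T}$. Then
$$T\eta\le G_0\big(1+\log(1/G_0)\big)+1/C_0,$$
which is as small as we wish. By Lemmas 2 and 3, the vectors $x^{(0)},y^{(1)},x^{(1)},\dots,y^{(T)}$ are all $4$-aligned, and
$$\sin(y^{(T)},v)\le2^{1-2T}+O(G).$$
Write $v=\beta y^{(T)}+w$ with $w\perp y^{(T)}$, so that $\|w\|\lesssim e^{-T}+G$. In the minimization defining $x^{(T)}$, the candidate $\beta u$ leaves the residual $\mathcal P_\Omega(N+uw^\top)$. So (10) proves the claim for $t=T$, and later steps do not increase the loss. ∎

We now deduce Theorem 1 of [Shen et al., 2015].

**Corollary 1.** *Let $L$ have a $\mu$-incoherent leading singular component $\sigma uv^\top$, and let the entries of $N=\mathcal S_2(L)=L-\sigma uv^\top$ have magnitude at most $c\sigma/n$. Put $R=\mathcal P_\Omega(L)$ and $\Lambda=\max\{1,\log(1/\mu G)\}$, and let $0<\delta_2\le1/64$. There are constants $C,C_2$, depending only on $c$, such that the following holds with probability at least $1-n^{-3}$. If*
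$$p\ge\frac{C_2\,\mu^4\Lambda\log n}{\min\{\delta_2,\ n(\mu G)^4\}\,m},$$
*then after $\lceil\Lambda\rceil$ or more iterations,*
$$\min_\alpha\|\mathcal P_\Omega(R-\alpha\bar u\bar v^\top)\|_F\le(1+C\mu)\,\|\mathcal P_\Omega(\mathcal S_2(L))\|_F .$$
*After $\lceil\Lambda+\log\mu\rceil$ or more iterations, the factor $1+C\mu$ can be replaced by $C$.*

*Proof.* Take $C=C_2=2C_0$. Both iteration counts are at most $2\mu\Lambda$, so both are admissible values of $T$ in Theorem 1. They give $e^{-T}\le\mu G$ and $e^{-T}\le G$, respectively. ∎

*Remark 1.* The original statement also assumes an upper bound on $G$, which we do not need. It prints $\log(1/\mu G)$ for $\Lambda$. We read this logarithm as at least $1$, since otherwise the sampling condition and the iteration count vanish at $\mu G=1$. The readings differ only when $\mu G>1/e$. In that range $\alpha=0$ already gives the factor $1+C\mu$ once $\|\mathcal P_\Omega(uv^\top)\|_F\lesssim\sqrt p$, which (2) provides for $p\ge\mu^4\log n/(mn)$.

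*Remark 2.* The cited resampling algorithms compute the initial SVD from a subsample $\Omega_0\subseteq\Omega$. The proof covers this choice when $\Omega_0$ is an independent thinning of $\Omega$ with fixed overall rate $q\ge C_0\mu^2\log n/m$. Run the proof of Lemma 2 on $\Omega_0$, with $\delta=G+\mu\sqrt{\log n/(qm)}$, to get $H\lesssim\mu/\sqrt m$. Each $\tilde x^j$ is still independent of column $j$ of $\Omega$, so (8) also holds for the norms defined by $\Omega$, and Lemma 2 follows. The union bound has room for the extra events.

The other theorem of [Shen et al., 2015] is linear convergence of the outer greedy loop, which fits a matrix $M$ by applying OA to successive residuals. We include it for completeness. The argument is the standard matching pursuit estimate, used there and in [Wang et al., 2014].

**Theorem 2.** *Suppose that, for each residual $R$, OA starts from $\hat u$, where $\hat u,\hat v$ are unit vectors with $\hat u^\top R\hat v\ge(1-\tau)\|R\|$ and $0\le\tau<1$. Suppose also that weight refinement does not increase the loss, as holds for OAMC, OA-GECO, OA-R1MP and OA-ER1MP. Then the residual after $K$ atoms satisfies*
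$$\|R^{(K)}\|_F^2\le\big(1-(1-\tau)^2/m\big)^K\|\mathcal P_\Omega(M)\|_F^2 .$$

*Proof.* Put $s=\hat u^\top R\hat v\ge(1-\tau)\|R\|_F/\sqrt m$. The vector $s\hat v$ is a candidate in the first half-step. So the next residual has squared norm at most $\|R-s\hat u\hat v^\top\|_F^2=\|R\|_F^2-s^2$. ∎

## 5 Conclusion

Inequality (4) holds at the spectral start, is nearly preserved by every update, and keeps the denominators large enough for the angle to contract. This proves the OA bound without resampling. As in the original theorem, $L$ must be independent of $\Omega$. Later residuals of the greedy loop depend on $\Omega$, and for them we claim only Theorem 2.
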